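\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\al}{\operatorname{alph}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\post}{\operatorname{post}}
\newcommand{\sat}{\operatorname{sat}}

\title{Complexity of Deciding Weak Detectability\\
over Every Class of Transition Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete event system (DES) is weakly detectable if, along some trajectory, the observations eventually determine its state at every step. Checking weak (periodic) detectability is PSpace-complete, and Masopust showed that forbidding all cycles except self-loops does not help. We determine which restrictions on the transition graph do help. We fix an arbitrary class of directed graphs and consider nondeterministic DESs, with a set of initial states, whose transition graph without self-loops is a subgraph of a graph from the class. For a fixed number $k\ge2$ of observable events, the problem is solvable in linear time if the directed paths in the class have bounded length, and it is PSpace-complete otherwise. In particular, it is PSpace-complete for a single directed path with self-loops over two events. If the alphabet is a part of the input, the problem is in P if the graphs have boundedly many vertices with both an incoming and an outgoing edge, and it is PSpace-complete otherwise. Both dichotomies also hold for current-state opacity and for universality of nondeterministic finite automata.
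\end{abstract}

\section{Introduction}
Detectability asks whether an observer of a discrete event system (DES) can work out the state of the system from the events it sees. Shu, Lin, and Ying~\cite{SLY07} introduced a strong version, which concerns all trajectories, and a weak version, which concerns at least one. Shu and Lin~\cite{SL11} extended both to nondeterministic DESs and verified the strong version in polynomial time. Zhang~\cite{Zhang17} proved the weak version PSpace-complete.

Masopust~\cite{Mas18} asked whether a simple structure makes weak detectability tractable. He examined partially ordered automata, whose only cycles are self-loops, and found the problem PSpace-complete even for deterministic ones with five events, two of them unobservable. Balun and Masopust raised the same question for opacity, with a similar outcome~\cite{BM20}, and showed that weak (periodic) detectability is NL-complete for a single observable event~\cite{BM21}. The hardness proofs for partially ordered automata rest on the work of Kr\"otzsch, Masopust, and Thomazo~\cite{KMT17} on universality.

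Being partially ordered is a condition on the graph that remains when labels and self-loops are erased: it has to be acyclic. We call this graph the \emph{skeleton}. Acyclicity is only one of infinitely many conditions that could be imposed on it, and so we ask: \emph{for which classes of skeletons is weak detectability tractable?}

We answer the question for every class closed under subgraphs. The DESs are those of~\cite{SL11,Mas18}, that is, nondeterministic and with a set of initial states. If the number of observable events is fixed and at least two, the only thing that matters is the length of directed paths. If it is bounded, then so is the size of the observer, whether or not there are cycles. If it is unbounded, the problem is PSpace-complete. The main step is to prove hardness for a single path $0\to1\to2\to\cdots$ with self-loops, over two events that are both observable.

If the alphabet is a part of the input, the boundary is elsewhere. Call a state \emph{transit} if it can be entered from another state and left for another state. The problem is in P if the number of transit states is bounded, although the observer may be exponentially large. For every other class it is PSpace-complete. In particular, in neither setting is there a class for which the problem is NP-complete, unless NP equals P or PSpace.

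To the best of our knowledge, no such classification was known for detectability, opacity, or universality. Its form is borrowed from Grohe~\cite{Grohe07}, who classified constraint satisfaction problems by their structure, and from Chen and Gim\'enez~\cite{CG10}, who did so for planning. Two results are close to our theorem on paths. Kr\"otzsch et al.~\cite{KMT17} proved universality PSpace-complete for binary partially ordered automata, using a separate branch for each way in which a computation can be wrong. Martens, Neven, and Schwentick~\cite{MNS09} proved inclusion between two chain regular expressions PSpace-complete. In our setting, one unbranched binary pattern has to check the whole computation. Since our hard instances are nondeterministic and have many initial states, they complement Masopust's theorem on deterministic automata and do not imply it.

\section{Preliminaries and Definitions}
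A \emph{nondeterministic finite automaton} (NFA) is a tuple $(Q,\Sigma,\delta,I,F)$ with a finite set of states $Q$, an alphabet of events $\Sigma$, a transition function $\delta\colon Q\times\Sigma\to2^Q$, a nonempty set of initial states $I$, and a set of marked states $F$. We extend $\delta$ to sets and words, and write $(p,a,q)$ for a transition $q\in\delta(p,a)$. The NFA is \emph{universal} if $\delta(I,w)\cap F\neq\emptyset$ for every $w\in\Sigma^*$.

A \emph{DES} $G=(Q,\Sigma,\delta,I)$ is an NFA in which marking plays no role and whose events are split into observable events $\Sigma_o$ and unobservable events. The projection $P\colon\Sigma^*\to\Sigma_o^*$ erases the latter. As in~\cite{SL11,Mas18}, we assume that $G$ is deadlock free, meaning that some event can occur in each state, and that it has no cycle of unobservable events. For $X\subseteq Q$ and $w\in\Sigma_o^*$, let
\[
 R(X,w)=\bigcup_{P(u)=w}\delta(X,u).
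\]
The nonempty sets $R(I,w)$ are the \emph{estimates} of $G$. They are the states of the \emph{observer}, which moves from $X$ to $R(X,a)$ under $a\in\Sigma_o$.

A \emph{graph} is finite and directed and has no self-loops. Opposite edges are allowed, and subgraphs need not be induced. A \emph{path} is directed and does not repeat vertices, whereas a \emph{walk} may repeat them. The \emph{depth} of a graph is the number of edges of its longest path. A vertex is \emph{transit} if it has both an incoming and an outgoing edge, and the \emph{transit number} of a graph is the number of such vertices.

\begin{defn}
The \emph{skeleton} of a DES or an NFA is the graph on $Q$ that has an edge $(p,q)$ whenever $p\neq q$ and there is a transition from $p$ to $q$. For a class of graphs $\C$, the system is \emph{$\C$-shaped} if its skeleton is isomorphic to a subgraph of a member of $\C$.
\end{defn}

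We assume nothing about $\C$. That an input is $\C$-shaped is a promise, which our algorithms need not check and our reductions always keep.

\section{The Detectability Problems}
We recall the two properties and then state the classification.

\begin{defn}
A DES is \emph{weakly detectable} if there are an infinite trajectory $s$ and a number $n$ such that $|R(I,P(t))|=1$ for every prefix $t$ of $s$ with $|P(t)|>n$. It is \emph{weakly periodically detectable} if there are $s$ and $n$ such that every prefix $t$ of $s$ extends to a prefix $tt'$ of $s$ with $|P(t')|<n$ and $|R(I,P(tt'))|=1$.
\end{defn}

By Shu and Lin~\cite{SL11}, the first property holds if and only if the observer has a cycle of singletons, and the second if and only if it has a cycle through a singleton. Self-loops count as cycles here. Both conditions can be checked in polynomial space~\cite{Zhang17}, and so PSpace-completeness only requires a proof of hardness.

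\begin{thm}\label{thm:fixed}
Let $\C$ be a class of graphs and let $k\ge2$. Weak (periodic) detectability of $\C$-shaped DESs with at most $k$ observable events is decidable in linear time if $\C$ has bounded depth. Otherwise, it is PSpace-complete, even for DESs with two events, both observable.
\end{thm}

\begin{thm}\label{thm:free}
Let $\C$ be a class of graphs. Deciding weak (periodic) detectability of $\C$-shaped DESs over arbitrary alphabets is in P if $\C$ has bounded transit number. Otherwise, it is PSpace-complete, even if all events are observable.
\end{thm}

The remaining case $k=1$ is in NL for all DESs~\cite{BM21}.

Like the reductions in~\cite{Zhang17,Mas18}, ours use a state that belongs to every estimate. In a DES with all events observable, we call $z$ an \emph{anchor} if it is initial, has a self-loop under every event, and satisfies $\delta(z,b)=\{z\}$ for some event $b$. Then $\{z\}$ is the only possible singleton estimate, and if it occurs, it has a self-loop in the observer. This proves the following lemma.

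\begin{lem}\label{lem:anchor}
A DES with an anchor $z$ is weakly (periodically) detectable if and only if $\{z\}$ is an estimate. \qed
\end{lem}

\section{Complexity for a Fixed Number of Observable Events}
A class of unbounded depth contains every path as a subgraph of one of its members. Theorem~\ref{thm:fixed} therefore follows from Theorems~\ref{thm:depth} and~\ref{thm:path} below.

\subsection{DESs of Bounded Depth}
We count the languages that can be observed between two states. The decomposition of runs is the classical one that relates transition graphs to star height~\cite{Eggan63}.

\begin{thm}\label{thm:depth}
If a DES has at most $k$ observable events and a skeleton of depth at most $d$, then the number of its estimates is bounded by a function of $k$ and $d$. For fixed $k$ and $d$, weak (periodic) detectability of such DESs is decidable in linear time.
\end{thm}
\begin{proof}
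Let $\mathcal E$ be the family of subsets of $\Sigma_o\cup\{\varepsilon\}$, and let $\mathcal L_{-1}=\{\emptyset\}$. For $h\ge0$, let $\mathcal M_h$ consist of all unions of languages of the forms $E$ and $ELE'$, where $E,E'\in\mathcal E$ and $L\in\mathcal L_{h-1}$. Let $\mathcal L_h$ consist of all unions of languages $M^*M'$ with $M,M'\in\mathcal M_h$. The size of $\mathcal L_h$ is bounded in terms of $k$ and $h$.

For $p,q\in X\subseteq Q$, let $L(X,p,q)$ be the set of observations of runs from $p$ to $q$ that stay in $X$. We show by induction on $h\ge0$ that $L(X,p,q)\in\mathcal L_h$ if all paths of the skeleton that start in $p$ and stay in $X$ have at most $h$ edges.

Let $E(s,s')\in\mathcal E$ be the set of projections of the events leading from $s$ to $s'$, and let $X'=X\setminus\{p\}$. Let $r$ range over the successors of $p$ in $X'$, and $s$ over $X'$. If $h=0$, there is no such $r$. Otherwise, the paths from $r$ within $X'$ have at most $h-1$ edges, and so $L(X',r,s)\in\mathcal L_{h-1}$. Cutting a run at its visits to $p$ gives $L(X,p,q)=M^*M'$, where
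\[
 M=E(p,p)\cup\bigcup_{r,s}E(p,r)\,L(X',r,s)\,E(s,p),
\]
and $M'$ is $\{\varepsilon\}$ if $q=p$ and $\bigcup_rE(p,r)\,L(X',r,q)$ otherwise. Both $M$ and $M'$ are in $\mathcal M_h$, which completes the induction.

Consequently, for each state $q$, the language $\{w\mid q\in R(I,w)\}=\bigcup_{p\in I}L(Q,p,q)$ belongs to $\mathcal L_d$. Hence $R(I,w)$ is determined by the set of members of $\mathcal L_d$ that contain $w$, and there are at most $2^{|\mathcal L_d|}$ estimates. Each of the boundedly many transitions of the observer is computed by a graph search in linear time.
\end{proof}

\subsection{DESs on a Single Path}
We simulate monotone Boolean networks. A \emph{network} has nodes $1,\ldots,n$, each of which is an AND node or an OR node. An AND node has exactly two distinct inputs, and these are OR nodes. An OR node has a set of inputs, and these are AND nodes. Nodes $1$ and $2$ are AND nodes, called the \emph{supply nodes}. Every node has a given truth value at time $0$, and its value at time $\tau+1$ is computed from the values of its inputs at time $\tau$. The network is \emph{live} if both supply nodes are true at all times, and \emph{dying} if both are false from some time on.

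The next lemma is a routine application of the double-rail technique~\cite{Gold77}.

\begin{lem}\label{lem:net}
For every language in PSpace, there is a polynomial-time algorithm that maps its members to dying networks and all other words to live networks.
\end{lem}
\begin{proof}
Take a deterministic polynomial-space Turing machine for the language, and let $c_0,c_1,\ldots$ be its configurations on the given input, a halting configuration being its own successor. Encode configurations by bit vectors in which one bit says that the configuration is not accepting. The successor function has a circuit that can be built in polynomial time. Storing every bit together with its negation makes the circuit monotone.

By inserting gates that copy values, we arrange the circuit in layers $0,\ldots,2D$, where layer $0$ is the input, layer $2D$ is the output, and each layer reads only the preceding one. Odd layers consist of binary AND gates and the other layers, apart from the input, of OR gates. We keep two copies of each value in the even layers, so that every AND gate has distinct inputs. We add the two supply nodes to layer $1$, each reading the two copies of the bit ``not accepting''. Finally, we identify layer $0$ with layer $2D$.

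At time $0$, let the layers $0,\ldots,2D-1$ hold their values on the input $c_0$. By induction on $\tau$, layer $i<2D$ holds at time $\tau$ its values on the input $c_{\lceil(\tau-i)/(2D)\rceil}$. Thus the network is dying if the machine accepts, and live if it does not.
\end{proof}

In the reduction, the observed word is divided into periods, one for each time step of the network. Every period has a slot for every node, and the length of a block of $a$'s in the slot encodes the value of the node. Each $a$ sends a token down the path. A token that reaches the end forces the current event to be $a$, and self-loops on the way delay the tokens so that the forced blocks have the right lengths. The word can stop using $a$ only if the network dies.

\begin{thm}\label{thm:path}
Deciding weak (periodic) detectability is PSpace-complete for DESs, with a set of initial states, whose skeleton is a path and whose alphabet consists of two observable events.
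\end{thm}
\begin{proof}
Given a network that is live or dying, we construct such a DES $G$ that is weakly (periodically) detectable if and only if the network is dying.

\emph{Values as lengths.}
Consider vectors $y\in\{0,\ldots,4\}^n$ with $y_v\le2$ for all OR nodes $v$. A \emph{table} is an infinite sequence $y(0),y(1),\ldots$ of such vectors. For an OR node $v$, let $\varphi_v(y)=2$ if $y_u=4$ for some input $u$ of $v$, and $\varphi_v(y)=1$ otherwise. For an AND node $v$ with inputs $u<u'$, let $\varphi_v(y)=2+y_{u'}$ if $y_u=2$, and $\varphi_v(y)=1$ otherwise.

Define a table $x$ as follows. The entry $x_v(0)$ is $1$ if $v$ is false at time $0$. Otherwise, it is $2$ for an OR node and $4$ for an AND node. Further, $x_v(\tau+1)=\varphi_v(x(\tau))$. All entries of $x$ are positive. By induction, an OR node $v$ is true at time $\tau$ if and only if $x_v(\tau)=2$, and an AND node if and only if $x_v(\tau)=4$.

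\emph{Positions.}
Let $g_v=10(2nv^2+v)$ and $N=2g_n$. The numbers $g_v$ form a Sidon set (cf.~\cite{ET41}):
\begin{equation}\label{eq:sidon}
 g_u-g_v=g_{u'}-g_{v'}\ \text{ and }\ u\neq v\quad\Longrightarrow\quad(u,v)=(u',v').
\end{equation}
Indeed, $u-v$ and $u'-v'$ are congruent modulo $2n$ and differ by less than $2n$, so they are equal. Then $u^2-v^2=u'^2-v'^2$, and hence $u+v=u'+v'$. We write $\langle\tau,v,j\rangle=\tau N+g_v+j$, and we represent a table $y$ by the set of positions
\[
 [y]=\{\langle\tau,v,j\rangle\mid\tau\ge0,\ 1\le v\le n,\ 1\le j\le y_v(\tau)\}.
\]

\emph{The DES.}
Let $\pi(1)=2$, and $\pi(v)=1$ for $v\neq1$. A \emph{probe for $v$} is one of the following quadruples:
\begin{itemize}
\item $(1,\pi(v),v,0)$, for every node $v$;
\item $(3,u,v,1)$, if $v$ is an OR node and $u$ is one of its inputs;
\item $(3,u,v,3)$ and $(3,u',v,5)$, if $v$ is an AND node with inputs $u<u'$.
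\end{itemize}
Every probe $(r,u,v,s)$ has $u\neq v$ and is determined by $(r,u,v)$. Its \emph{location} is the number $rN+g_u-g_v-s$, which lies strictly between $(r-\frac12)N$ and $(r+\frac12)N$. Different probes have different locations, by~\eqref{eq:sidon} and because $0\le s\le5$.

Let $f=2N-4$ and $m=4N-4$. The DES $G$ has the states $0,\ldots,m+1$, the observable events $a$ and $b$, and the following transitions (see Fig.~\ref{fig:path}):
\begin{itemize}
\item self-loops under $a$ and $b$ in the states $0$ and $m+1$;
\item $(i,a,i+1)$ for $0\le i<m$;
\item $(i,b,i+1)$ for $1\le i\le m$ with $i\neq f$;
\item $(i,a,i)$ for every location $i$ of a probe.
\end{itemize}
We identify an infinite word $w_0w_1\cdots$ over $\{a,b\}$ with the set $A=\{t\mid w_t=a\}$, and denote its prefix of length $t$ by $A_{<t}$. The set of initial states is $I=\delta(0,[x]_{<4N})$. It depends only on $x(0),\ldots,x(3)$, and so $G$ is constructed in polynomial time. The DES is deadlock free, its skeleton is a path, and $0$ is an anchor.

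\begin{figure}
\centering
\begin{tikzpicture}[->,>=stealth,auto,
 st/.style={circle,draw,minimum size=8mm,inner sep=0pt,font=\scriptsize}]
 \node[st] (0) at (0,0) {$0$};
 \node[st] (1) at (1.5,0) {$1$};
 \node[st] (2) at (3.4,0) {};
 \node[st] (3) at (5.3,0) {$f$};
 \node[st] (4) at (6.8,0) {$f{+}1$};
 \node[st] (5) at (8.7,0) {};
 \node[st] (6) at (10.6,0) {$m$};
 \node[st] (7) at (12.1,0) {$m{+}1$};
 \path (0) edge[loop above] node {$a,b$} (0)
       (0) edge node {$a$} (1)
       (1) edge[dashed] node {$a,b$} (2)
       (2) edge[loop above] node {$a$} (2)
       (2) edge[dashed] node {$a,b$} (3)
       (3) edge node {$a$} (4)
       (4) edge[dashed] node {$a,b$} (5)
       (5) edge[loop above] node {$a$} (5)
       (5) edge[dashed] node {$a,b$} (6)
       (6) edge node {$b$} (7)
       (7) edge[loop above] node {$a,b$} (7);
\end{tikzpicture}
\caption{The DES of Theorem~\ref{thm:path}. Dashed arrows stand for sequences of transitions. Only one probe with $r=1$ and one with $r=3$ are shown.}
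\label{fig:path}
\end{figure}

Let $\Phi(A)=\{t\mid m\in\delta(0,A_{<t})\}$. No prefix of $A$ leads from $0$ to $m+1$ if and only if $\Phi(A)\subseteq A$. We claim that $\{0\}$ is an estimate if and only if
\begin{equation}\label{eq:goal}
 \text{there is a finite set $A$ with $A_{<4N}=[x]_{<4N}$ and $\Phi(A)\subseteq A$.}
\end{equation}
If $\delta(I,w)=\{0\}$, then $A=[x]_{<4N}\,w\,b^\omega$ is such a set, because $m+1$ never leaves an estimate and $\delta(0,b)=\{0\}$. Conversely, such a word $A$ never leads to $m+1$ and ends in $b^\omega$. The states $1,\ldots,m$ have no self-loops under $b$, and so only $0$ remains in the end.

Every transition under $b$ among the states $0,\ldots,m$ has a parallel transition under $a$. Therefore,
\begin{equation}\label{eq:mono}
 t\in\Phi(A)\ \text{ and }\ A\cap[0,t)\subseteq B\quad\Longrightarrow\quad t\in\Phi(B).
\end{equation}

\emph{The action of $\Phi$ on tables.}
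We show that every table $y$ satisfies $\Phi([y])=[y']$, where $y'(0),\ldots,y'(3)$ are zero and
\begin{equation}\label{eq:step}
 y'_v(\tau+4)=
 \begin{cases}
 \varphi_v(y(\tau+3))&\text{if $y_v(\tau)\ge1$, $y_{\pi(v)}(\tau+1)=4$, and $y_v(\tau+2)\ge1$,}\\
 0&\text{otherwise.}
 \end{cases}
\end{equation}

Let $A=[y]$, and let $T_i=\{t\ge0\mid i\in\delta(0,A_{<t+i})\}$ for $1\le i\le m$. Moving forward does not change the number $t$, and taking a self-loop increases it by one. Thus $T_1=A$, $\Phi(A)=\{t+m\mid t\in T_m\}$, and
\begin{itemize}
\item $T_{f+1}=\{t\in T_f\mid t+f\in A\}$;
\item if $i$ is a location, then $T_i$ is the least superset of $T_{i-1}$ that contains $t+1$ whenever it contains $t$ and $t+i\in A$;
\item $T_i=T_{i-1}$ for all other $i>1$.
\end{itemize}
If $i$ is the location of $(r,u,v,s)$ and $1\le j\le8$, then
\begin{equation}\label{eq:probe}
 \langle\tau,v',j\rangle+i\in A\quad\Longleftrightarrow\quad v'=v\ \text{ and }\ 1\le j-s\le y_u(\tau+r).
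\end{equation}
The implication from right to left holds because $\langle\tau,v,j\rangle+i=\langle\tau+r,u,j-s\rangle$. For the converse, let $\langle\tau,v',j\rangle+i=\langle\tau',u',j'\rangle$ with $1\le j'\le y_{u'}(\tau')$. The number $j-s-j'$ is divisible by $10$ and lies between $-8$ and $7$, so it is zero. Hence
\[
 (\tau'-\tau-r)N=(g_u-g_v)-(g_{u'}-g_{v'}).
\]
The right-hand side is smaller than $N$ in absolute value, so both sides vanish. Now~\eqref{eq:sidon} gives $(u',v')=(u,v)$, which proves~\eqref{eq:probe}.

For each pair $(\tau,v)$, we follow the set $J=\{j\in\{1,\ldots,8\}\mid\langle\tau,v,j\rangle\in T_i\}$ as $i$ grows. By~\eqref{eq:probe}, it is changed only by the state $f$ and by the probes for $v$. As we will see, $j=8$ is never increased, and so these sets describe all of $T_i$.

Initially, $J=\{1,\ldots,y_v(\tau)\}$. If $J$ is empty, it stays empty. Otherwise, the probe $(1,\pi(v),v,0)$ turns it into
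\[
 \{1,\ldots,\max(y_v(\tau),\,y_{\pi(v)}(\tau+1)+1)\}\subseteq\{1,\ldots,5\},
\]
which contains $5$ if and only if $y_{\pi(v)}(\tau+1)=4$. Next comes the state $f$. For $1\le j\le5$, the position $\langle\tau,v,j\rangle+f=\langle\tau+2,v,j-4\rangle$ is in $A$ if and only if $j=5$ and $y_v(\tau+2)\ge1$. After $f$, we thus have $J=\{5\}$ under the three conditions of~\eqref{eq:step}, and $J=\emptyset$ otherwise.

Assume that $J=\{5\}$. If $v$ is an OR node, the probe $(3,u,v,1)$ adds $6$ exactly when $y_u(\tau+3)=4$, and it never adds $7$. If $v$ is an AND node with inputs $u<u'$, then $(3,u,v,3)$ is located before $(3,u',v,5)$. The former adds $6$ exactly when $y_u(\tau+3)=2$, and it never adds $7$. The latter leaves $\{5\}$ unchanged and turns $\{5,6\}$ into $\{5,\ldots,6+y_{u'}(\tau+3)\}$. In all cases, we end with $J=\{5,\ldots,4+\varphi_v(y(\tau+3))\}$. Since $\langle\tau,v,j\rangle+m=\langle\tau+4,v,j-4\rangle$, this proves~\eqref{eq:step}.

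\emph{Correctness.}
If the network is live, then~\eqref{eq:step} gives $\Phi([x])=[x]\cap[4N,\infty)$. Let $A$ satisfy $A_{<4N}=[x]_{<4N}$ and $\Phi(A)\subseteq A$. By~\eqref{eq:mono} and induction on $t$, every $t\in[x]$ belongs to $A$. Hence $A$ is infinite, and~\eqref{eq:goal} fails.

If the network is dying, let both supply nodes be false from time $\tau_0$ on. Let $y(\tau)=x(\tau)$ for $\tau\le\tau_0+3$, and let $y(\tau)$ be zero afterwards. If $y'_v(\tau+4)>0$, then $y_{\pi(v)}(\tau+1)=4$, and so $\tau+1<\tau_0$. In that case, $y'_v(\tau+4)=\varphi_v(x(\tau+3))=y_v(\tau+4)$. Therefore $\Phi([y])\subseteq[y]$, and $A=[y]$ satisfies~\eqref{eq:goal}. Lemmas~\ref{lem:anchor} and~\ref{lem:net} complete the proof.
\end{proof}

\section{Complexity for Arbitrary Alphabets}
In this section, we prove Theorem~\ref{thm:free}. Its two halves are Theorems~\ref{thm:transit} and~\ref{thm:hard}.

\subsection{DESs with Few Transit States}
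Building the observer is no longer an option. Even if the skeleton has no edges, every nonempty set of states can be an estimate: let all states be initial, and let each have a self-loop under every event except one of its own.

We use the following observation instead. Whether a state without incoming edges is still in the estimate depends only on the \emph{set} of events seen so far. Whether a state without outgoing edges will stay in the estimate until the end depends only on the \emph{set} of events still to come. In both cases, a larger set helps to eliminate states.

A \emph{context graph} over $\Sigma$ has $\nu$ nodes and a set of \emph{moves} $(\gamma,a,\gamma')$, where $\gamma$ and $\gamma'$ are nodes, possibly equal, and $a\in\Sigma$. It comes with a polynomial-time test of whether a move is \emph{enabled} in a pair $(U,V)$ of subsets of $\Sigma$. We require that an enabled move stays enabled if $U$ or $V$ grows. Let $\al(u)$ be the set of events of a walk $u$. A walk $e_1\cdots e_\ell$ is \emph{valid} if each move $e_j$ is enabled in
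\[
 \bigl(\al(e_1\cdots e_{j-1}),\ \al(e_{j+1}\cdots e_\ell)\bigr).
\]
The context graph is \emph{one-sided} if the test ignores $V$, or if it ignores $U$. In the next two lemmas, $\nu$ is a constant and $\mu\le\nu^2|\Sigma|$ is the number of moves.

\begin{lem}\label{lem:one}
Let $\gamma_0$ be a node of a one-sided context graph, and let $Y$ be the set of events that occur in valid closed walks at $\gamma_0$. Then $Y=\al(u)$ for a single such walk $u$, and $Y$ is computable in polynomial time.
\end{lem}
\begin{proof}
A concatenation of valid closed walks at $\gamma_0$ is valid, which gives the first claim. For the second, we may assume that the test ignores $V$, since otherwise we reverse all moves.

Let $\Gamma_U$ consist of the moves enabled for $U$. A pair $(\gamma,U)$ is \emph{realizable} if some valid walk $u$ from $\gamma_0$ to $\gamma$ has $\al(u)=U$. It is \emph{saturated} if $U$ contains the events of all moves inside the strongly connected component of $\gamma$ in $\Gamma_U$. Let $\sat(\gamma,U)$ be the saturated pair obtained by repeatedly adding these events to $U$. Saturation preserves realizability, because in each round we can append a closed walk through all moves of the component.

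We compute the least set $\mathcal S$ of pairs that contains $\sat(\gamma_0,\emptyset)$ and is closed under the steps
\[
 (\gamma,U)\ \longmapsto\ \sat(\gamma',U\cup\{a\}),\qquad(\gamma,a,\gamma')\in\Gamma_U.
\]
All its pairs are realizable. By induction on the length of the walk, for every realizable $(\gamma,U)$ there is $(\gamma,U')\in\mathcal S$ with $U\subseteq U'$. Thus $Y$ is the union of the sets $U$ with $(\gamma_0,U)\in\mathcal S$.

It remains to bound $|\mathcal S|$. If $\gamma$ and $\gamma'$ are in the same component of $\Gamma_U$, then $a\in U$ and $(\gamma',U)$ is saturated, so the step does not change $U$. Call any other step a \emph{jump}. A sequence of steps cannot contain two jumps from $\gamma$ to $\gamma'$: the moves between them lead from $\gamma'$ back to $\gamma$ and are still enabled at the second one. Hence it contains at most $\nu^2$ jumps. Their moves determine the final set $U$, and so $|\mathcal S|\le\nu(\mu+1)^{\nu^2}$.
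\end{proof}

\begin{lem}\label{lem:two}
It is decidable in polynomial time whether a context graph has a nonempty valid walk from one given node to another, possibly the same.
\end{lem}
\begin{proof}
Cut a walk at the last visit to its first node, take the next move, and repeat. This writes the walk as $u_0e_1u_1\cdots e_ru_r$, where $e_i=(\gamma_{i-1},a_i,\gamma_i)$, the nodes $\gamma_0,\ldots,\gamma_r$ are distinct, and $u_i$ is a possibly empty closed walk at $\gamma_i$. There are at most $(\mu+1)^\nu$ choices of $e_1,\ldots,e_r$, and we try them all. Fix one, and call $(u_0,\ldots,u_r)$ a \emph{solution} if the resulting walk is valid and nonempty.

We maintain sets $Y_0,\ldots,Y_r$, initially equal to $\Sigma$. Put
\[
 U_i=\bigcup_{j<i}(Y_j\cup\{a_{j+1}\}),\qquad V_i=\bigcup_{j>i}(Y_j\cup\{a_j\}).
\]
For each $i$, we define two one-sided context graphs on the moves whose events are in $Y_i$. In the \emph{forward} graph, a move is enabled in $(U,V)$ if it was originally enabled in $(U_i\cup U,\,Y_i\cup V_i)$. In the \emph{backward} graph, it is enabled if it was originally enabled in $(U_i\cup Y_i,\,V\cup V_i)$. Let $Y_i^{+},Y_i^{-}\subseteq Y_i$ be the sets that Lemma~\ref{lem:one} gives for these two graphs at $\gamma_i$. We replace every $Y_i$ by $Y_i^+\cap Y_i^-$ and repeat until nothing changes, which takes at most $\nu|\Sigma|+1$ rounds. We accept if
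\begin{itemize}
\item[(a)] every $e_i$ is enabled in $(U_{i-1}\cup Y_{i-1},\,Y_i\cup V_i)$, and
\item[(b)] $r>0$ or $Y_0\neq\emptyset$.
\end{itemize}

Suppose that there is a solution. As long as $\al(u_i)\subseteq Y_i$ for all $i$, each $u_i$ is valid in both of its one-sided graphs, by monotonicity. These inclusions therefore survive every round, and at the end they imply (a) and (b).

Conversely, suppose that we accept. Since $Y_i=Y_i^+=Y_i^-$, there are closed walks $u_i^+$ and $u_i^-$ at $\gamma_i$, valid in the forward and the backward graph, respectively, with $\al(u_i^+)=\al(u_i^-)=Y_i$. Let $u_i=u_i^+u_i^-$. In the whole walk, a move of $u_i^+$ is preceded by all events of $U_i$ and by its own prefix in $u_i^+$, and it is followed by all events of $Y_i\cup V_i$. Hence it is enabled. The moves of $u_i^-$ are enabled symmetrically, and the moves $e_i$ by (a). The walk is nonempty by (b).
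\end{proof}

\begin{thm}\label{thm:transit}
Fix $c\ge0$. Given a DES with at most $c$ transit states, sets $X,F\subseteq Q$, and a state $q$, it is decidable in polynomial time whether some $w\in\Sigma_o^+$ satisfies $q\in R(X,w)$ and $R(X,w)\cap F=\emptyset$. Consequently, deciding weak (periodic) detectability of such DESs is in P.
\end{thm}
\begin{proof}
Let $\eta(s,a)=R(\{s\},a)$ for $a\in\Sigma_o$, so that $R(X,w)=\eta(X,w)$ for nonempty $w$. If $s'\in\eta(s,a)$ and $s'\neq s$, then $s$ has an outgoing edge and $s'$ has an incoming edge in the skeleton. For each $p\in X$, we look for a nonempty word $w$ with
\begin{equation}\label{eq:want}
 q\in\eta(p,w)\quad\text{and}\quad\eta(X,w)\cap F=\emptyset.
\end{equation}

Let $K$ consist of $p$, $q$, and the transit states. Every run of $\eta$ from $p$ to $q$ stays in $K$. Let $S$ be the set of states outside $K$ without incoming edges, and let $T=Q\setminus(K\cup S)$. The states of $T$ have no outgoing edges. For $U\subseteq\Sigma_o$, put
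\begin{align*}
 S(U)&=\{s\in S\cap X\mid s\in\eta(s,a)\text{ for all }a\in U\},\\
 T(U)&=\{t\in T\cap F\mid t\in\eta(t,a)\text{ for all }a\in U\}.
\end{align*}

We define a context graph whose nodes are the pairs $(B,r)$ with $B\subseteq K$ and $r\in K$. There are at most $(c+2)2^{c+2}$ of them. There is a move $((B,r),a,(B',r'))$ whenever $r'\in\eta(r,a)$. It is enabled in $(U,V)$ if, for $W=U\cup\{a\}\cup V$,
\begin{itemize}
\item[(i)] $\eta(S(U)\cup B,a)$ is disjoint from $K\setminus B'$ and from $T(V)$, and
\item[(ii)] $S(W)\cap F=\emptyset$ and $T(W)\cap X=\emptyset$.
\end{itemize}
The test is monotone, since $S(\cdot)$ and $T(\cdot)$ shrink as their arguments grow. We claim that a nonempty word $w=a_1\cdots a_\ell$ satisfies~\eqref{eq:want} if and only if it labels a valid walk from $(X\cap K,p)$ to $(K\setminus F,q)$. Write $X_j=\eta(X,a_1\cdots a_j)$, and note that $X_j\cap S=S(\{a_1,\ldots,a_j\})$.

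Assume~\eqref{eq:want}. Take a run $r_0,\ldots,r_\ell$ from $p$ to $q$ under $w$, let $B_j=X_j\cap K$ for $j<\ell$, and let $B_\ell=K\setminus F$. Consider the walk through the nodes $(B_j,r_j)$. At its $j$th move, the set $\eta(S(U)\cup B_{j-1},a_j)$ is contained in $X_j$, and so it avoids $K\setminus B_j$. It also avoids $T(V)$, because a state of $X_j\cap T(V)$ would belong to $X_\ell\cap F$. A state violating (ii) would belong to $X_\ell\cap F$ as well. Thus the walk is valid.

Conversely, let $w$ label a valid walk through nodes $(B_j,r_j)$. The second components show that $q\in\eta(p,w)$. States of $K$ are entered only from $S\cup K$, so (i) and induction give $X_j\cap K\subseteq B_j$. Hence $X_\ell\cap F$ does not meet $K$, and by (ii) it does not meet $S$. Suppose that it contains $t\in T$, and take a run from $X$ to $t$ under $w$. If the run starts in $t$, then $t\in T(W)\cap X$, contrary to (ii). Otherwise, it enters $t$ from $S\cup K$ at some move and stays there, contrary to (i) for that move. This proves the claim, and Lemma~\ref{lem:two} applies.

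For detectability, we compute the set $Z$ of states $q$ for which $\{q\}$ is an estimate. This is done by inspecting $R(I,\varepsilon)$ and running the test with $X=I$ and $F=Q\setminus\{q\}$. The DES is weakly periodically detectable if and only if, for some $q\in Z$, the test succeeds with $X=\{q\}$ and $F=Q\setminus\{q\}$. It is weakly detectable if and only if the transitions of the observer among the singletons $\{q\}$, $q\in Z$, contain a cycle.
\end{proof}

Strong detectability is in NL and hence efficiently parallelizable~\cite{Mas18}. The next result shows that this is unlikely for the tractable cases just found, and that the degree of the polynomial is unlikely to be independent of $c$.

\begin{thm}
Deciding weak (periodic) detectability over arbitrary alphabets is P-complete for DESs without transit states, and W[2]-hard when parameterized by the number of transit states.
\end{thm}
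\begin{proof}
Deciding whether a goal atom is derivable from a set of Horn rules is P-complete~\cite{JL76}. After adding rules that derive every atom from the goal, we may ask whether all atoms are derivable. The states of our DES are the atoms, a state $\beta$, and an anchor $z$, all initial except $\beta$. The events, all observable, are the rules and an idle event under which every state has a self-loop. The states $\beta$ and $z$ have self-loops under all events. An atom has a self-loop under every rule of which it is not the head, and a transition to $\beta$ under every rule whose body contains it. No state is transit. A rule removes its head from the estimate, and it adds $\beta$ unless its whole body has already been removed. Hence $\{z\}$ is an estimate if and only if all atoms are derivable.

Deciding whether at most $c$ sets of a given nonempty family cover a given universe is W[2]-hard with parameter $c$~\cite{DF99}. Let the sets and a new symbol $\diamond$ be observable events. Take states $p_0,\ldots,p_c$, of which $p_0$ is initial, with transitions from $p_i$ to $p_{i+1}$ under every set and a self-loop under $\diamond$ in $p_c$. For every element of the universe, add two initial states with self-loops under $\diamond$ and under all sets that do not contain the element. These two states leave the estimate together, so a singleton estimate can be reached only by observing a cover of size at most $c$. Conversely, such a cover, padded by repetitions and followed by $\diamond^\omega$, leads to $\{p_c\}$ forever. At most $c$ states are transit.
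\end{proof}

\subsection{DESs with Many Transit States}
We first find the graphs that cannot be avoided. Consider a graph formed by distinct vertices $v_1,\ldots,v_n$ and edges $\alpha_i\to v_i\to\beta_i$, where no $\alpha_i$ or $\beta_i$ is among $v_1,\ldots,v_n$. We call it \emph{basic of order $n$} if it is of one of the following six types.
\begin{itemize}
\item \emph{Layered} (four types): no $\alpha_i$ equals any $\beta_j$, the vertices $\alpha_i$ are all equal or pairwise distinct, and the vertices $\beta_i$ are all equal or pairwise distinct.
\item \emph{Disjoint $2$-cycles}: $\alpha_i=\beta_i$ for all $i$, and these vertices are pairwise distinct.
\item \emph{Star}: all $\alpha_i$ and $\beta_i$ are one vertex.
\end{itemize}

\begin{lem}\label{lem:basic}
If $\C$ has unbounded transit number, then for one of the six types, the basic graphs of all orders are subgraphs of members of $\C$.
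\end{lem}
\begin{proof}
Take a graph with at least $(14n)^4$ transit vertices, and choose a predecessor $\alpha(v)$ and a successor $\beta(v)$ of each of them. A function on $\ell^2$ elements is constant or injective on some $\ell$ of them. Using this twice, we find $14n$ transit vertices on which each of $\alpha$ and $\beta$ is constant or injective. Among them is a set $W$ of $7n$ vertices on which either $\alpha(v)=\beta(v)$ throughout or $\alpha(v)\neq\beta(v)$ throughout.

For distinct $v,v'\in W$, say that $v$ \emph{blocks} $v'$ if $v'\in\{\alpha(v),\beta(v)\}$, or if we are in the second case and $\alpha(v)=\beta(v')$. In the second case, this equality is impossible when $\alpha$ or $\beta$ is constant, and it holds for at most one $v'$ when $\beta$ is injective. So each vertex blocks at most three others. Every nonempty subset of $W$ therefore has a vertex that blocks or is blocked by at most six others of the subset. Choosing such vertices greedily, we obtain $n$ vertices none of which blocks another. With their chosen edges, they form a basic graph of order $n$.

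Some type occurs for infinitely many $n$, and then it occurs for all $n$ by taking subgraphs.
\end{proof}

We reduce from a rewriting problem in the style of propositional planning~\cite{Byl94}, using rules as events. Mika and Szyku{\l}a~\cite{MS21} used a related set-rewriting problem for factor universality.

Identify a valuation of Boolean variables with the set of literals it makes true. A \emph{rule} $\rho$ is a pair of consistent sets of literals, $\pre(\rho)$ and $\post(\rho)$, over the same variables. It is \emph{applicable} to a valuation $X$ if $\pre(\rho)\subseteq X$, and the result is $X\rho=(X\setminus\pre(\rho))\cup\post(\rho)$. It is PSpace-hard to decide whether given rules can transform a given valuation $X_0$ into a given valuation $X_1$. Indeed, take a polynomial-space Turing machine with a unique accepting configuration, and encode each tape cell by a block of variables that also records the control state if the head is there. Every step then rewrites two adjacent blocks.

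\begin{thm}\label{thm:hard}
If $\C$ has unbounded transit number, then deciding weak (periodic) detectability of $\C$-shaped DESs over arbitrary alphabets is PSpace-complete, even if all events are observable.
\end{thm}
\begin{proof}
Given an instance of the rewriting problem, we add an idle rule with empty $\pre$ and $\post$. We also add a special rule $\diamond$ with $\pre(\diamond)=X_1$ and $\post(\diamond)=\emptyset$, which is applicable only to $X_1$.

For each type, we construct a DES whose skeleton is a subgraph of a basic graph of that type, together with an isolated anchor $z$. A spare vertex $v_i$ can serve as $z$, so the DES is $\C$-shaped for the type given by Lemma~\ref{lem:basic}. The idle rule makes it deadlock free. By Lemma~\ref{lem:anchor}, it suffices to show that $\{z\}$ is an estimate if and only if $X_0$ can be transformed into $X_1$. Below, we omit $z$ from the estimates, so that the goal is the empty set.

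\emph{Layered graphs.}
The middle vertices are the literals $\lambda$, with neighbors $\alpha_\lambda$ and $\beta_\lambda$. Let $H$ be the set of all $\alpha_\lambda$. The initial estimate is $H\cup X_0$, and the events are the rules. Under $\rho$,
\begin{itemize}
\item $\alpha_\lambda$ has a self-loop if $\rho\neq\diamond$, and a transition to $\lambda$ if $\lambda\in\post(\rho)$;
\item $\lambda$ has a self-loop if $\lambda\notin\pre(\rho)$, and a transition to $\beta_\lambda$ if $\neg\lambda\in\pre(\rho)$;
\item $\beta_\lambda$ has a self-loop.
\end{itemize}
Consider an estimate $H\cup X$, where $X$ is a valuation. A rule that is not applicable adds some $\beta_\lambda$, which stays forever. An applicable rule $\rho$ leads to $H\cup X\rho$ if $\rho\neq\diamond$, and to $\emptyset$ if $\rho=\diamond$. This holds for all four layered types.

\emph{Disjoint $2$-cycles.}
Each cycle consists of the two literals of one variable. The initial estimate is $X_0$, the events are the rules, and
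\[
 \delta(\lambda,\rho)=
 \begin{cases}
 \post(\rho)\cap\{\lambda,\neg\lambda\}&\text{if }\lambda\in\pre(\rho),\\
 \{\lambda,\neg\lambda\}&\text{if }\neg\lambda\in\pre(\rho),\\
 \{\lambda\}&\text{otherwise.}
 \end{cases}
\]
From a valuation $X$, a rule that is not applicable produces both literals of some variable, and no event removes such a pair. An applicable rule $\rho$ leads to $X\rho$, which is empty exactly when $\rho=\diamond$.

\emph{Stars.}
Here the center $h$ has to write new literals and also report errors. We separate the two tasks by giving each rule two events, $\rho$ and $\rho'$, and a \emph{lock} $\ell_\rho$. The leaves are the literals and the locks, and the initial estimate is $\{h\}\cup X_0$. Under $\rho$,
\begin{itemize}
\item $\delta(h,\rho)=\post(\rho)\cup\{\ell_\rho\}$, and every leaf has a self-loop;
\item every lock, and every literal $\lambda$ with $\neg\lambda\in\pre(\rho)$, has a transition to $h$.
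\end{itemize}
Under $\rho'$,
\begin{itemize}
\item $h$ has a self-loop and a transition to every leaf;
\item a literal has a self-loop unless it is in $\pre(\rho)\setminus\post(\rho)$;
\item $\delta(\ell_\sigma,\rho')=\{\ell_\sigma,h\}$ for $\sigma\neq\rho$;
\item $\delta(\ell_\rho,\rho')=\{h\}$ if $\rho\neq\diamond$, and $\delta(\ell_\diamond,\diamond')=\emptyset$.
\end{itemize}
Call an estimate \emph{bad} if it contains $h$ and a lock. Every event maps a bad estimate to a bad one. From $\{h\}\cup X$, where $X$ is a valuation, every event leads to a bad estimate except for the events $\rho$ of applicable rules. Such an event leads to $\{\ell_\rho\}\cup X\cup\post(\rho)$. From there, every event other than $\rho'$ leads to a bad estimate. The event $\rho'$ leads to $\{h\}\cup X\rho$ if $\rho\neq\diamond$, and to $\emptyset$ if $\rho=\diamond$.

In each construction, the empty set is thus reachable if and only if some sequence of applicable rules from $X_0$ ends with $\diamond$, that is, if and only if $X_0$ can be transformed into $X_1$.
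\end{proof}

\section{Opacity and Universality}
Our proofs also classify the skeletons for which opacity is tractable, which addresses the question of Balun and Masopust~\cite{BM20}. A DES with secret states $Q_S$ and non-secret states $Q_{NS}$ is \emph{current-state opaque} if every estimate that meets $Q_S$ also meets $Q_{NS}$.

\begin{cor}
Theorems~\ref{thm:fixed} and~\ref{thm:free} remain true for deciding current-state opacity of $\C$-shaped DESs. They also remain true for deciding universality of $\C$-shaped NFAs with a set of initial states, where all events count as observable.
\end{cor}
\begin{proof}
Both problems are in PSpace~\cite{BM20,KMT17}. Each DES from the proofs of Theorems~\ref{thm:path} and~\ref{thm:hard} has an anchor $z$. Let $Q_S=\{z\}$ and $Q_{NS}=F=Q\setminus\{z\}$. Then opacity and universality both fail exactly when $\{z\}$ is an estimate. Hardness follows because PSpace is closed under complement.

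In the tractable cases, we decide opacity by listing the estimates as in Theorem~\ref{thm:depth}, or by inspecting $R(I,\varepsilon)$ and applying Theorem~\ref{thm:transit} with $X=I$, $F=Q_{NS}$, and each $q\in Q_S$. Neither procedure uses deadlock freeness. To decide universality, we add a new initial state $z$ whose only transitions are self-loops under all events. This changes neither the depth nor the transit number. The NFA is universal if and only if the result is opaque when $z$ is the only secret state and the marked states are the non-secret ones.
\end{proof}

\section{Conclusions}
We classified the complexity of weak (periodic) detectability of nondeterministic DESs with a set of initial states over all subgraph-closed classes of skeletons. Unless P equals PSpace, the tractable classes are exactly those of bounded depth if the number of observable events is fixed and at least two, and exactly those of bounded transit number if it is not fixed. The algorithms are not meant for large parameters: our bound on the size of the observer is a tower of exponentials in the depth, and the degree of our polynomial is exponential in the transit number. We leave open the corresponding classifications for DESs with a single initial state and for DESs with deterministic transitions.

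\end{document}
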